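\documentclass[aps,pra,twocolumn]{revtex4}

\usepackage{amsmath,amsthm,amsfonts}

\begin{document}
\newcommand{\ev}[2]{\langle #1\rangle_{#2}}
\newcommand{\proj}[1]{| #1\rangle\!\langle #1 |}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\F}{\mathcal{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The likelihood principle and Born's rule from ``surprise inspections''}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
An experimentalist can be paid to describe her quantum state truthfully
by an inspector who announces how he will measure it. We ask what remains
possible if he announces only a price for each outcome. In dimension three
or more the logarithmic score is the only answer, so the likelihood
principle, previously an axiom, becomes a theorem. For continuous payments
and a convex set of forecasts that allows any odds in any single basis,
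Born's rule follows too, without assuming that probabilities are
noncontextual. In dimension four or more, we classify the differentiable,
nondegenerate solutions without assuming probabilities at all.
\end{abstract}

\maketitle

Suppose that a laboratory publishes the density matrix of its source, and
that an inspector checks the claim with one measurement. Blume-Kohout and
Hayden~\cite{BH} showed how to attach payments to this test so that lying
never pays. Many schemes achieve this. Indeed, there is one for every
convex function on the state space~\cite{BK,Frongillo}. To select the
logarithm, Ref.~\cite{BH} imposes a version of the \emph{likelihood
principle}: the payment may depend on the report only through the
probability it gave to the observed outcome. The motivation offered is
that outcomes which did not occur should be irrelevant.

That motivation suggests a different demand. Let the payment depend on the
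\emph{whole} report, but not on which other outcomes the inspector's
apparatus could have produced. Classically there is only one complete
measurement, and this demand is empty. We show that in quantum theory it
forces (1) the likelihood principle and the logarithm, and (2) under
natural conditions on the allowed forecasts, Born's rule itself.

\textbf{The Surprise Inspection: }
Alice prepares a system with Hilbert space $\mathbb{C}^n$. Outcomes are
rays $\psi,\phi,\chi,\ldots$, and a \emph{basis} is a set of $n$ mutually
orthogonal rays. We write $\ev{X}{\psi}=\langle\psi|X|\psi\rangle$. States
have full rank unless we say otherwise. Alice believes $\rho$ and reports
$\sigma$, and Bob inspects her laboratory under three rules:
\begin{enumerate}
\item He publishes a \emph{price list}. If he observes $\psi$, he pays
$R(\psi,\sigma)$, where $R$ is an arbitrary real function.
\item He may measure in any basis, chosen without regard to the report.
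\item The truth must be an optimal report whichever basis he chooses, even
if Alice has been tipped off.
\end{enumerate}
We therefore call $R$ \emph{honest} if, for all $\rho$, $\sigma$ and all
bases $B$,
\begin{equation}\label{eq:honest}
\sum_{\psi\in B}\ev{\rho}{\psi}\big[R(\psi,\rho)-R(\psi,\sigma)\big]\geq0.
\end{equation}
Which price lists are honest?

\textbf{The logarithm survives inspection}:
Take $R(\psi,\sigma)=C(\psi)+D\ln\ev{\sigma}{\psi}$ with $D\geq0$. The sum
in Eq.~(\ref{eq:honest}) is then $D$ times the relative entropy of two
outcome distributions, so it is nonnegative. If $C$ is constant and Bob
happens to pick an eigenbasis of $\sigma$, these are the payments of
Ref.~\cite{BH}.

Compare the Brier score,
$2\ev{\sigma}{\psi}-\sum_{\phi\in B}\ev{\sigma}{\phi}^2$. It is not a price
list when $n\geq3$, because it depends on $B$. Replacing the sum by
$\Tr\,\sigma^2$ removes that dependence, but then a tipped-off Alice gains
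by deleting the off-diagonal elements of her state.

\textbf{Nothing else survives}:
Bob's freedom is so large that, for any two reports, some basis isolates
the payment for one chosen outcome.

\begin{lemma}\label{lem:monotone}
If $R$ is honest and $\ev{\sigma}{\psi}<\ev{\tau}{\psi}$, then
$R(\psi,\sigma)\leq R(\psi,\tau)$.
\end{lemma}

\textbf{Proof}: Put $s=\ev{\sigma}{\psi}$, $t=\ev{\tau}{\psi}$ and
$Y=(1-s)\tau-(1-t)\sigma$. Both $\Tr\,Y$ and $\ev{Y}{\psi}$ equal $t-s$, so
the compression of $Y$ to $\psi^\perp$ is traceless. Its diagonal therefore
vanishes in the Fourier transform of an eigenbasis. Adjoin $\psi$ to these
rays to obtain a basis $B$. Write Eq.~(\ref{eq:honest}) for belief $\tau$
and report $\sigma$, and for the reverse. Adding the two with weights $1-s$
and $1-t$ gives
\[
\sum_{\phi\in B}\ev{Y}{\phi}\big[R(\phi,\tau)-R(\phi,\sigma)\big]\geq0 .
\]
Only the term $\phi=\psi$ remains, and its coefficient is $t-s>0$. \qed

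We next show that the payment is a function of $\ev{\sigma}{\psi}$. Let
$n\geq3$, and for $0<t<1$ define
\begin{align*}
f^-_\psi(t)&=\sup\{R(\psi,\sigma):\ev{\sigma}{\psi}<t\},\\
f^+_\psi(t)&=\inf\{R(\psi,\sigma):\ev{\sigma}{\psi}>t\}.
\end{align*}
By Lemma~\ref{lem:monotone}, these are the limits of $R(\psi,\sigma)$ as
$\ev{\sigma}{\psi}$ tends to $t$ from below and from above, and
$R(\psi,\sigma)$ lies between them when $\ev{\sigma}{\psi}=t$. The intervals
$(f^-_\psi(t),f^+_\psi(t))$ are disjoint. So only countably many $t$ are
\emph{jumps} of $\psi$, meaning that $f^-_\psi(t)<f^+_\psi(t)$.

Fix a basis $\{\psi_i\}$ and put $\sigma_q=\sum_iq_i\proj{\psi_i}$. By
Eq.~(\ref{eq:honest}), $G(q)=\sum_iq_iR(\psi_i,\sigma_q)$ is a maximum of
linear functions. It is thus convex, and so continuous on the open simplex.
Given $t$, choose $q$ with $q_1=t$ such that $q_i$ is not a jump of $\psi_i$
for any $i\geq2$. This is possible because $n\geq3$. Approach $q$ with first
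coordinate above $t$, and then with first coordinate below $t$. The two
limits of $G$ differ by $t\,[f^+_{\psi_1}(t)-f^-_{\psi_1}(t)]$, which must
vanish. Hence there are no jumps, and
\begin{equation}
R(\psi,\sigma)=f_\psi\big(\ev{\sigma}{\psi}\big).
\end{equation}
This is the likelihood principle. We can now invoke the classical result
used in Ref.~\cite{BH}.

\begin{theorem}[Acz\'el \cite{Aczel}]\label{thm:aczel}
Let $n\geq3$. If functions $f_i:(0,1)\to\mathbb{R}$ satisfy
$\sum_ip_if_i(q_i)\leq\sum_ip_if_i(p_i)$ for all strictly positive
distributions $p,q$ on $n$ points, then $f_i(t)=C_i+D\ln t$ for constants
$C_i$ and $D\geq0$.
\end{theorem}

Each $f_\psi$ is therefore logarithmic, and orthogonal rays have the same
$D$. Any two rays are orthogonal to a third, so $D$ is universal. This
answers our question, with no assumption of continuity or measurability.

\begin{theorem}[The inspected experimentalist]\label{thm:inspected}
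Let $n\geq3$. A price list is honest if and only if
\begin{equation}\label{eq:log}
R(\psi,\sigma)=C(\psi)+D\ln\ev{\sigma}{\psi}
\end{equation}
for some function $C$ and some constant $D\geq0$.
\end{theorem}

The proof of Lemma~\ref{lem:monotone} also applies to singular states. If
$D>0$, it shows that no honest extension of $R$ has a finite value when
$\ev{\sigma}{\psi}=0$. An inspector who offers any incentive at all must
therefore impose an infinite fine for an ``impossible'' outcome.

\textbf{The Heretical Experimentalist: }
So far Alice has computed her probabilities from Born's rule. Suppose that
she rejects it, and does not even believe that an outcome has the same
probability in every basis containing it. Her report is then a
\emph{forecast} $P$, consisting of a strictly positive distribution $P_B$
for each basis $B$.

Bob accepts reports from some set $\F$ of forecasts. For each basis he
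selects a \emph{strictly proper scoring rule} $S_B$. This means that
$\sum_{\psi\in B}p(\psi)[S_B(\psi,p)-S_B(\psi,q)]>0$ for all strictly
positive distributions $p\neq q$. The rules need not obey the likelihood
principle, and they may differ from basis to basis. We require:
\begin{enumerate}
\item[(a)] \emph{Any odds.} For each $B$, every strictly positive
distribution on $B$ equals $P_B$ for some $P\in\F$.
\item[(b)] \emph{Uncertainty.} $\F$ is convex, so an Alice who hesitates
between two forecasts can report their mixture.
\item[(c)] \emph{One price list.} For $P\in\F$, the payment
$S_B(\psi,P_B)$ has the same value $R(\psi,P)$ for all $B\ni\psi$.
\item[(d)] \emph{Continuity.} $S_B(\psi,q)$ is continuous in $q$, and
$R(\psi,P)$ is continuous in $\psi$.
\end{enumerate}
These conditions make no mention of operators, yet they determine both the
forecasts and the payments.

\begin{theorem}[The heretical experimentalist]\label{thm:heretic}
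Let $n\geq3$. Conditions (a)--(d) hold if and only if $\F$ is exactly the
set of forecasts $P_B(\psi)=\ev{\rho}{\psi}$, with $\rho$ a full-rank density
operator, and $S_B(\psi,q)=C(\psi)+D\ln q(\psi)$, with $C$ continuous and
$D>0$.
\end{theorem}

Without operators we cannot construct the basis of
Lemma~\ref{lem:monotone}, but connectedness provides a substitute. Call a
function on rays \emph{balanced} if, on each basis, it either vanishes
identically or takes both signs.

\begin{lemma}\label{lem:match}
Any set of mutually orthogonal zeros of a continuous balanced function $h$
extends to a basis of zeros.
\end{lemma}

\textbf{Proof}: Suppose that the given zeros have orthogonal complement
$K\neq0$. The rays of $K$ form a connected set. If $h$ had no zero there, it
would have constant sign there, and any completion to a basis would violate
balance. So we can adjoin another zero and repeat. \qed

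We also need the following extension of Theorem~\ref{thm:aczel}, proved in
Appendix~\ref{app:affine}.

\begin{lemma}\label{lem:affine}
Suppose that a strictly proper scoring rule on $n\geq3$ outcomes has the form
$S(i,q)=f_i(\ell_i(q))$, with each $\ell_i$ affine and each $f_i$ strictly
increasing. Then $S(i,q)=C_i+D\ln q_i$ with $D>0$.
\end{lemma}

Finally, we use two published results.

\emph{Herstein--Milnor}~\cite{HM}: let $F$ be a continuous real function on
a convex set, such that $F(p)=F(p')$ implies
$F(\frac{p+q}{2})=F(\frac{p'+q}{2})$ for all $q$. Then $F$ is a strictly
increasing function of an affine function. (This is their utility theorem,
applied to the order defined by $F$.)

\emph{Gleason}~\cite{Gleason}: for $n\geq3$, a nonnegative function on rays
that sums to one on every basis equals $\ev{\rho}{\psi}$ for a density
operator $\rho$. By shifting and scaling, a bounded function that sums to
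zero on every basis equals $\ev{X}{\psi}$ for a traceless Hermitian $X$.

\textbf{Proof of Theorem \ref{thm:heretic}}: The stated forecasts and
payments clearly satisfy (a)--(d). The converse takes three steps.

1. \emph{Every $S_B$ is logarithmic.} For $P,P'\in\F$, let
$h=R(\cdot,P)-R(\cdot,P')$. If $P_B=P'_B$, then $h$ vanishes on $B$.
Otherwise, strict propriety gives $h$ a positive mean under $P_B$ and a
negative mean under $P'_B$. So $h$ is balanced. By Lemma~\ref{lem:match},
$R(\psi,P)=R(\psi,P')$ holds if and only if $P$ and $P'$ agree on
\emph{some} basis containing $\psi$.

That agreement persists when both forecasts are mixed with a third forecast
$Q\in\F$. Hence $R(\psi,P)=R(\psi,P')$ implies
\[
R\big(\psi,\tfrac{P+Q}{2}\big)=R\big(\psi,\tfrac{P'+Q}{2}\big).
\]
Now take \emph{any} basis $B\ni\psi$. By (a), any three positive
distributions on $B$ come from forecasts in $\F$, so $S_B(\psi,\cdot)$
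satisfies the Herstein--Milnor hypothesis. Lemma~\ref{lem:affine} then gives
\begin{equation}\label{eq:basislog}
R(\psi,P)=C_B(\psi)+D_B\ln P_B(\psi),\qquad D_B>0.
\end{equation}

2. \emph{Probabilities do not depend on the basis.} By (a),
$C_B(\psi)=\sup_{P\in\F}R(\psi,P)$, which does not involve $B$. So if $B$
and $B'$ both contain $\psi$, then
$P_{B'}(\psi)=P_B(\psi)^{D_B/D_{B'}}$ for all $P\in\F$. Both $P_B(\psi)$ and
$P_{B'}(\psi)$ are affine functions on the convex set $\F$, with range
$(0,1)$. The exponent must therefore be $1$. Thus
$P_{B'}(\psi)=P_B(\psi)$, and $D_B$ is a universal constant $D$. Gleason's
theorem gives $P_B(\psi)=\ev{\rho_P}{\psi}$, and $\rho_P$ has full rank
because $P$ is strictly positive. By (d) and Eq.~(\ref{eq:basislog}), $C$ is
continuous.

3. \emph{Every state occurs.} The operators $\rho_P$ form a convex set. By
(a), $\ev{\rho_P}{\psi}$ can be arbitrarily close to $1$, so the closure of
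this set contains every pure state, and hence every state. A
finite-dimensional convex set contains the relative interior of its closure.
So every full-rank state is some $\rho_P$. \qed

Neither (a) nor (b) can be dropped. Without (a), let $\F$ consist of one
arbitrary forecast $P$, and pay $\ln[q(\psi)/P_B(\psi)]$. Without (b),
consider the forecasts
\begin{equation}\label{eq:root}
P_B(\psi)=\frac{\ev{\sigma}{\psi}^{1/2}}
{\sum_{\phi\in B}\ev{\sigma}{\phi}^{1/2}},
\end{equation}
a mixed-state version of one of the modified Born rules studied by
Aaronson~\cite{Aaronson}. These probabilities depend on the basis. But the
spherical score $q(\psi)/\|q\|_2$, which is strictly proper, pays
$\ev{\sigma}{\psi}^{1/2}$ in every basis. So Bob \emph{can} keep this heretic
honest, as long as she is never unsure of $\sigma$.

\textbf{The Agnostic Experimentalist: }
Even Eq.~(\ref{eq:root}) is built from an operator. Is that unavoidable? We
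now drop convexity, and probabilities with it. Alice simply prefers more
money to less.

Bob offers a \emph{menu} of contracts $R(\psi,\theta)$, labeled by the
points $\theta$ of a connected smooth manifold of any finite dimension,
without boundary. We assume that $R$ and its differential
$\dd R(\psi,\theta)$ with respect to $\theta$ are jointly continuous. We ask
for two properties:
\begin{enumerate}
\item[(N)] \emph{No contract is dominated in any basis.} That is, the
difference of any two contracts is balanced.
\item[(F)] \emph{Alice is free to adjust all payments but one.} At every
$\theta$, the differentials $\dd R(\psi,\theta)$ of any $n-1$ mutually
orthogonal rays are linearly independent.
\end{enumerate}
Property (N) is a minimal form of honesty, since a tipped-off Alice would
abandon a dominated contract. Together, (N) and (F) say that the $n$
payments in each basis obey one trade-off. That trade-off may be nonlinear,
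and may differ from basis to basis. Nevertheless, all the trade-offs turn
out to be the same linear one after each ray's payment is rescaled.

\begin{theorem}[The agnostic experimentalist]\label{thm:agnostic}
Let $n\geq4$. A menu satisfies (N) and (F) if and only if
\begin{equation}\label{eq:menu}
R(\psi,\theta)=f_\psi\big(\ev{X_\theta}{\psi}\big),
\end{equation}
where $\theta\mapsto X_\theta$ is a $C^1$ submersion into the traceless
Hermitian matrices, and each $f_\psi$ is $C^1$ with $f_\psi'>0$. The map $X$
is unique up to a positive constant factor and a constant additive matrix.
\end{theorem}

The proof is in Appendices~\ref{app:linear} and~\ref{app:nonlinear}. However
many parameters Alice reports, exactly $n^2-1$ combinations of them affect
her pay. They form an operator, and the payment for $\psi$ depends only on
its expectation value in $\psi$.

The theorem also identifies the heresies that can survive inspection. Let a
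menu satisfy (F). Suppose that each contract $\theta$ maximizes expected pay,
in every basis, for some forecast $P^\theta$. Then (N) holds, and the
first-order condition reads
$\sum_{\psi\in B}P^\theta_B(\psi)\,\dd R(\psi,\theta)=0$. By
Eq.~(\ref{eq:menu}), its only normalized solution is
\begin{equation}
P^\theta_B(\psi)=\frac{w_\psi(\ev{X_\theta}{\psi})}
{\sum_{\phi\in B}w_\phi(\ev{X_\theta}{\phi})},
\qquad w_\psi=\frac{1}{f'_\psi}.
\end{equation}
So for $n\geq4$, every such forecast is a distorted expectation value, and
the basis enters only through the normalization.

All three of our theorems fail for a qubit, where each ray lies in just one
basis. The price list $-(1-\ev{\sigma}{\psi})^2$ is a counterexample to
Theorems~\ref{thm:inspected} and~\ref{thm:heretic}. For
Theorem~\ref{thm:agnostic}, take $R=\theta\cdot(b_1,b_2,b_3,b_1^3)$, where
$b$ is the Bloch vector of $\psi$ and $\theta\in\mathbb{R}^4$. This satisfies
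(N) and (F) but has four effective parameters. We do not know whether
Theorem~\ref{thm:agnostic} holds for $n=3$.

The closest earlier work is Ref.~\cite{BH} and its extensions by
Blume-Kohout~\cite{BK} and Frongillo~\cite{Frongillo}. Frongillo
characterizes all truthful schemes, both for one fixed measurement and for a
measurement determined by the report. These works assume Born's rule, and
the measurement is part of the contract. In classical statistics, the
logarithm is selected by an added axiom such as
locality~\cite{Aczel,Bernardo} or sufficiency~\cite{Harremoes}. Here the
overlaps between bases do that work.

Gleason's theorem assumes that probabilities do not depend on the basis, and
the grounds for that assumption are a long-standing concern
\cite{Leifer,Stacey}. Betting and accuracy arguments for Born's rule have
assumed it~\cite{Pitowsky}, represented gambles by
operators~\cite{Benavoli}, or taken the possible chances to be given by
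quantum states~\cite{Steeger}. Wallace~\cite{Wallace} argues instead from
axioms about branching unitary dynamics. Fritz and Leifer~\cite{FL} obtain
probabilities from comparisons between events, under an Archimedean
condition. Our premise is that the \emph{payments} do not depend on the
basis, which can be checked by reading the contract. We still assume the
Hilbert space structure of the outcomes, and we use Gleason's theorem rather
than reprove it. What is new in Theorems~\ref{thm:heretic}
and~\ref{thm:agnostic} is the derivation of its hypothesis from honesty.

\appendix

\section{Scores that depend on one affine function}
\label{app:affine}

We prove Lemma~\ref{lem:affine}. If $p\neq q$, strict propriety makes the
differences $S(i,p)-S(i,q)$ take both signs. The same is then true of
$\ell_i(p)-\ell_i(q)$. So the linear part of $q\mapsto(\ell_i(q))_i$ maps the
tangent space of the simplex injectively onto a hyperplane that meets the
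nonnegative orthant only at $0$. Such a hyperplane has a strictly positive
normal vector. After positive rescalings and shifts, we may assume that the
numbers $x_i=\ell_i(q)$ sum to zero.

Then $x$ ranges over an open convex subset $\Omega$ of the hyperplane
$\sum_ix_i=0$, and $q$ is an affine function of $x$. Because $n\geq3$, any two
of the constant covectors $\dd x_i$ are independent.

Fix $i\neq j$. Increase $x_i$ by a small $t\neq0$ and decrease $x_j$ by $t$,
so that $q$ moves to $q'$. The numbers
\[
a=f_i(x_i+t)-f_i(x_i),\quad b=f_j(x_j)-f_j(x_j-t)
\]
have the sign of $t$. Propriety gives $q_ia\leq q_jb$ and
$q'_ia\geq q'_jb$. So $a/b$ lies between $q_j/q_i$ and $q'_j/q'_i$, and tends
to $q_j/q_i$ as $t\to0$.

The monotone function $f_j$ is differentiable almost everywhere. For a given
$x_i$, the coordinate $x_j$ ranges over an interval, so we can place it at a
point of differentiability. Then $a/t$ converges. Thus every $f_i$ is
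differentiable everywhere, and
\begin{equation}\label{eq:foc}
q_if_i'(x_i)=q_jf_j'(x_j)\quad\mbox{on }\Omega .
\end{equation}
If $f_i'$ vanished at a point, $f_j'$ would vanish on an interval, which is
impossible. Varying $x_i$ with $x_j$ fixed in Eq.~(\ref{eq:foc}) shows that
$f_i'$ is smooth. We may therefore take logarithms and then Hessians:
\[
\frac{\dd q_j^2}{q_j^2}-\frac{\dd q_i^2}{q_i^2}
=(\ln f_j')''\,\dd x_j^2-(\ln f_i')''\,\dd x_i^2 .
\]
Evaluating this at two points with different ratios $q_i/q_j$ shows that the
quadratic form $\dd q_i^2$ is a linear combination of $\dd x_i^2$ and
$\dd x_j^2$. It has rank one, so $\dd q_i$ is proportional to $\dd x_i$ or to
$\dd x_j$. The second alternative cannot hold for two different values of
$j$. Hence $x_i$ is a function of $q_i$ alone, and
Theorem~\ref{thm:aczel} applies. Strict propriety gives $D>0$. \qed

\section{Removing the basis from a linear relation}
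\label{app:linear}

The following lemma is the infinitesimal form of
Theorem~\ref{thm:agnostic}.

\begin{lemma}\label{lem:linear}
Let $n\geq4$, and let $\psi\mapsto e_\psi$ be a continuous map from rays to a
finite-dimensional real vector space. Suppose that each basis $B$ has a
linear relation $\sum_{\psi\in B}c_B(\psi)e_\psi=0$ with positive
coefficients, and no other relation up to scale. Then there is a positive
function $u$ on rays, unique up to scale, with
$\sum_{\psi\in B}u(\psi)e_\psi=0$ for every $B$.
\end{lemma}

\textbf{Proof}:
1. \emph{Two orthogonal planes.} Let $K$ and $K'$ be orthogonal
two-dimensional subspaces of $\mathbb{C}^n$. Fix a basis $E$ of
$(K\oplus K')^\perp$, and work modulo the span of $\{e_\chi:\chi\in E\}$. For
bases $A=\{\psi,\psi'\}$ of $K$ and $A'=\{\phi,\phi'\}$ of $K'$, put
\[
L_A=\mathrm{span}(e_\psi,e_{\psi'}),\qquad
M_{A'}=\mathrm{span}(e_\phi,e_{\phi'}).
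\]
The four vectors have exactly one relation up to scale, and its coefficients
are positive. So $L_A$ and $M_{A'}$ are planes that meet in a line. We claim
that this line is the same for all $A$ and $A'$.

Modulo a fixed $M_{A'}$, the vector $e_\psi$ is nonzero and $e_{\psi'}$ is a
negative multiple of it. Normalizing these vectors gives a continuous odd
map on the Bloch sphere of $K$. By the Borsuk--Ulam theorem, there is no such
map into a circle. Therefore:
\begin{itemize}
\item[($*$)] Modulo any one $M_{A'}$, the planes $L_A$ together span at least
three dimensions. The same holds with $L$ and $M$ exchanged.
\end{itemize}

Suppose that two of the planes $M$ met only at $0$. Every $L_A$ meets both in
a line, and so would lie in their sum, contradicting ($*$). So the planes $M$
meet pairwise. They do not all lie in one three-dimensional space, because
that space would meet $L_A$ and have dimension at most two modulo $L_A$. In
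projective space, lines that meet pairwise and are not coplanar are
concurrent. Hence all the planes $M$ contain a common vector $m\neq0$.

If $m\notin L_A$, then each $M_{A'}$ is spanned by $m$ and a vector of $L_A$,
again contradicting ($*$). This proves the claim.

We can thus define $\alpha$ on the rays of $K$, and $\beta$ on the rays of
$K'$, by
\[
m=\alpha(\psi)e_\psi+\alpha(\psi')e_{\psi'}
=-\beta(\phi)e_\phi-\beta(\phi')e_{\phi'} .
\]
For $B=A\cup A'\cup E$, uniqueness of the relation gives
\begin{equation}\label{eq:ratios}
\frac{c_B(\psi)}{c_B(\psi')}=\frac{\alpha(\psi)}{\alpha(\psi')},\qquad
\frac{c_B(\psi)}{c_B(\phi)}=\frac{\alpha(\psi)}{\beta(\phi)} .
\end{equation}

2. \emph{Ratios depend only on the pair.} By the first equality in
Eq.~(\ref{eq:ratios}), the ratio of two coefficients is unchanged when two
\emph{other} rays of the basis are rotated within their span. Any two
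completions of an orthogonal pair are connected by finitely many such
rotations. So $r(\psi,\phi)=c_B(\psi)/c_B(\phi)$ depends only on the pair
$\psi\perp\phi$.

3. \emph{The ratios are consistent.} Consider closed walks of rays in which
successive rays are orthogonal. Call a walk trivial if the product of $r$
along it is $1$. A walk of length two or three lies in one basis, and so is
trivial.

A walk $(\psi_1,\phi_1,\psi_2,\phi_2)$ that repeats a ray splits into two
walks of length two. Otherwise, take $K=\mathrm{span}(\psi_1,\psi_2)$ and
$K'=\mathrm{span}(\phi_1,\phi_2)$. The second equality in
Eq.~(\ref{eq:ratios}) shows that the walk is trivial.

For a walk $(\psi_1,\ldots,\psi_5)$, use $n\geq4$ to choose $\chi$ orthogonal
to $\psi_1,\psi_3,\psi_4$. Its product factors into the products along
\[
(\chi,\psi_1,\psi_2,\psi_3),\quad(\chi,\psi_3,\psi_4),\quad
(\chi,\psi_4,\psi_5,\psi_1),
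\]
so it is trivial too.

Now fix a ray $o$, and define
\begin{equation}\label{eq:u}
u(\psi)=r(\psi,\chi)\,r(\chi,o),\qquad\chi\perp\psi,o .
\end{equation}
Walks of length four show that the choice of $\chi$ is irrelevant. Walks of
length five show that $r(\psi,\phi)=u(\psi)/u(\phi)$ whenever
$\psi\perp\phi$. So $u$ is proportional to $c_B$ on each $B$. Any solution
with $u(o)=1$ obeys Eq.~(\ref{eq:u}), which gives uniqueness. \qed

\section{From linear relations to an operator}
\label{app:nonlinear}

We prove Theorem~\ref{thm:agnostic}. A menu of the form (\ref{eq:menu})
satisfies (N) because $X_\theta-X_{\theta'}$ is traceless, and (F) because
$X$ is a submersion. Assume, conversely, that (N) and (F) hold. Step 3 below
adapts the separability argument of utility theory~\cite{Leontief,Debreu}.

1. \emph{Weights.} Fix $\theta$ and $B$. By (N), no tangent vector makes
$\dd R(\psi,\theta)$ positive for all $\psi\in B$. By the separating
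hyperplane theorem, $0$ lies in the convex hull of these $n$ covectors. By
(F), the resulting relation has positive coefficients and is unique up to
scale. Lemma~\ref{lem:linear} gives a unique $u_\theta>0$ with
$u_\theta(o)=1$ and
\begin{equation}\label{eq:weights}
\sum_{\psi\in B}u_\theta(\psi)\,\dd R(\psi,\theta)=0
\quad\mbox{for all }B.
\end{equation}
The normalized relation in a basis is unique, and so is continuous in
$(B,\theta)$. Along any convergent sequence of pairs $(\psi,\theta)$, the
auxiliary bases in Eq.~(\ref{eq:u}) have convergent subsequences. Hence
$u_\theta(\psi)$ is jointly continuous.

2. \emph{A ratio depends only on two payments.} Let $\psi\perp\phi$, and
suppose that contracts $\theta$ and $\theta'$ agree at both rays. By
Lemma~\ref{lem:match}, they agree on a basis $B$ containing both. The
differentials of $(R(\chi,\cdot))_{\chi\in B}$ at $\theta$ and at $\theta'$
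have as images the hyperplanes normal to $u_\theta|_B$ and $u_{\theta'}|_B$.

If these hyperplanes differed, they would span $\mathbb{R}^n$. There would
then be curves $\gamma,\gamma'$ through $\theta,\theta'$ with
\[
R(\chi,\gamma(t))-R(\chi,\gamma'(t))=t+o(t)
\]
for every $\chi\in B$, contradicting (N). So the normals are proportional,
and we may write
\begin{equation}
\ln\frac{u_\theta(\psi)}{u_\theta(\phi)}
=\Lambda_{\psi\phi}\big(R(\psi,\theta),R(\phi,\theta)\big).
\end{equation}
By (F), the pair of payments is a submersion to $\mathbb{R}^2$, and so has
local sections. Thus $\Lambda_{\psi\phi}$ is continuous on an open set.

3. \emph{The ratio separates.} Fix $\theta$ and mutually orthogonal rays
$\psi,\phi,\chi$, with payments $x_0,y_0,z_0$. Since $n\geq4$, (F) shows that
all nearby triples of payments occur. So near $(x_0,y_0)$,
\begin{equation}\label{eq:split}
\Lambda_{\psi\phi}(x,y)=\Lambda_{\psi\chi}(x,z_0)-\Lambda_{\phi\chi}(y,z_0).
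\end{equation}

Consider the germ at $x_0$ of $x\mapsto\Lambda_{\psi\phi}(x,y_0)$, modulo
additive constants. By Eq.~(\ref{eq:split}), it is unchanged if $\phi$ is
replaced by $\chi$. Any two rays of $\psi^\perp$ are orthogonal to a third ray
of $\psi^\perp$, so the germ does not depend on $\phi$ at all.

The germ depends on $\theta$ only through $x_0$. Indeed, if
$R(\psi,\theta')=x_0$, Lemma~\ref{lem:match} supplies a ray $\phi\perp\psi$ at
which $\theta$ and $\theta'$ also agree, and we can compute both germs with
that ray.

We thus have one germ at each point of the open interval $I_\psi$ of possible
payments for $\psi$. Near $x_0$, all these germs are represented by the single
continuous function $\Lambda_{\psi\phi}(\cdot,y_0)$. Because $I_\psi$ is an
interval, they patch together into a continuous function $g_\psi$ on $I_\psi$.
Choose a reference contract $\theta_0$, and fix the additive constant by
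$g_\psi(R(\psi,\theta_0))=\ln u_{\theta_0}(\psi)$.

By Eq.~(\ref{eq:split}), for $\psi\perp\phi$ the function
\[
\ln\frac{u_\theta(\psi)}{u_\theta(\phi)}
-g_\psi(R(\psi,\theta))+g_\phi(R(\phi,\theta))
\]
is locally constant in $\theta$. It vanishes at $\theta_0$, and hence
everywhere. Put $V(\psi,\theta)=\exp g_\psi(R(\psi,\theta))$. The quotient
$V(\psi,\theta)/u_\theta(\psi)$ agrees on orthogonal rays, and so on all rays.
Therefore $V(\psi,\theta)=V(o,\theta)u_\theta(\psi)$, and $V$ is jointly
continuous.

4. \emph{Integration.} Define
\[
s_\theta(\psi)=\int_{R(\psi,\theta_0)}^{R(\psi,\theta)}e^{g_\psi(x)}\,\dd x .
\]
Its differential in $\theta$ is $V\dd R$. By Eq.~(\ref{eq:weights}), the sum
of $s_\theta$ over any basis is constant in $\theta$, and so equals zero.
Integrating $V\dd R$ along a fixed path from $\theta_0$ to $\theta$ shows that
$s_\theta$ is continuous in $\psi$, and hence bounded. Gleason's theorem gives
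$s_\theta(\psi)=\ev{X_\theta}{\psi}$ with $X_\theta$ traceless.

Finitely many expectation values determine a matrix linearly, so $X$ is
$C^1$. Inverting the integral as a function of its upper limit gives
Eq.~(\ref{eq:menu}), with $f_\psi$ of class $C^1$ and $f_\psi'>0$.

To see that $X$ is a submersion, suppose that $\Tr(Y\dd X)=0$ at $\theta$ for
a traceless $Y=\sum_{\psi\in B}y_\psi\proj{\psi}$. Then
$\sum_{\psi\in B}y_\psi V(\psi,\theta)\,\dd R(\psi,\theta)=0$. The relation in
$B$ is unique, so all $y_\psi$ are equal and $Y=0$.

5. \emph{Uniqueness.} A second representation satisfies
$\ev{\tilde X_\theta}{\psi}=k_\psi(\ev{X_\theta}{\psi})$ for $C^1$ functions
with $k'_\psi>0$. Differentiating $\Tr\tilde X_\theta=0$ in a basis gives
$k'_\psi(\ev{X_\theta}{\psi})=k'_\phi(\ev{X_\theta}{\phi})$ for
$\psi\perp\phi$. The two arguments can be varied independently, so all
$k'_\psi$ equal one constant $a>0$. Hence $\tilde X_\theta-aX_\theta$ does not
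depend on $\theta$. \qed

\begin{thebibliography}{99}

\bibitem{BH} R. Blume-Kohout and P. Hayden, \emph{Accurate quantum state
estimation via ``Keeping the experimentalist honest''},
arXiv:quant-ph/0603116.

\bibitem{BK} R. Blume-Kohout, New J. Phys. \textbf{12}, 043034 (2010),
arXiv:quant-ph/0611080.

\bibitem{Frongillo} R. Frongillo, \emph{Quantum information elicitation},
arXiv:2203.07469.

\bibitem{Aczel} J. Acz\'el, J. Math. Anal. Appl. \textbf{75}, 447 (1980).

\bibitem{HM} I. N. Herstein and J. Milnor, Econometrica \textbf{21}, 291
(1953).

\bibitem{Gleason} A. M. Gleason, J. Math. Mech. \textbf{6}, 885 (1957).

\bibitem{Aaronson} S. Aaronson, \emph{Is quantum mechanics an island in
theoryspace?}, arXiv:quant-ph/0401062.

\bibitem{Bernardo} J. M. Bernardo, Ann. Statist. \textbf{7}, 686 (1979).

\bibitem{Harremoes} P. Harremo\"es, \emph{Proper scoring and sufficiency},
arXiv:1507.07089.

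\bibitem{Leifer} M. S. Leifer, \emph{``It from bit'' and the quantum
probability rule}, arXiv:1311.0857.

\bibitem{Stacey} B. C. Stacey, \emph{On two recent approaches to the Born
rule}, arXiv:2103.09910.

\bibitem{Pitowsky} I. Pitowsky, Stud. Hist. Phil. Mod. Phys. \textbf{34}, 395
(2003).

\bibitem{Benavoli} A. Benavoli, A. Facchini, and M. Zaffalon, Found. Phys.
\textbf{47}, 991 (2017).

\bibitem{Steeger} J. Steeger, Stud. Hist. Phil. Mod. Phys. \textbf{66}, 34
(2019).

\bibitem{Wallace} D. Wallace, \emph{A formal proof of the Born rule from
decision-theoretic assumptions}, arXiv:0906.2718.

\bibitem{FL} T. Fritz and M. S. Leifer, \emph{Plausibility measures on test
spaces}, arXiv:1505.01151.

\bibitem{Leontief} W. Leontief, Econometrica \textbf{15}, 361 (1947).

\bibitem{Debreu} G. Debreu, in \emph{Mathematical Methods in the Social
Sciences, 1959}, edited by K. J. Arrow, S. Karlin, and P. Suppes (Stanford
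University Press, 1960), p.~16.

\end{thebibliography}

\end{document}
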